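\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\bar x}
\newcommand{\tD}{\widetilde D}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{proof}{\par\noindent{\bf Proof.} }{\hfill$\triangle$\par\medskip}

\begin{document}
\begin{center}
{\bf SHORT CONVERGENCE PROOFS FOR NEWTON'S METHOD\\
WITH GRAPHICAL DERIVATIVES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} Hoheisel, Kanzow, Mordukhovich, and Phan
proved that Newton's method with graphical derivatives is well defined
and converges superlinearly near a metrically regular zero of a
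continuous mapping, under two assumptions on the derivatives. We
reduce the proof to one compactness argument and one inequality, both
read off from difference quotients. We also derive their
Kantorovich-type theorem from a single inclusion between balls. This
makes one of its hypotheses unnecessary. Both theorems are proved for
every choice of Newton directions.

\smallskip
\noindent{\bf Key words.} Newton's method, nonsmooth equations,
graphical derivative, metric regularity, superlinear convergence,
Kantorovich theorem

\smallskip
\noindent{\bf AMS subject classification.} 49J53, 65K15, 90C30\par}

\section{Introduction}

Newton's method solves a smooth system
\begin{equation}\label{eq}
H(x)=0,\qquad H\colon\R^n\to\R^n,
\end{equation}
by moving from $x^k$ to $x^k+d^k$, where $H'(x^k)d^k=-H(x^k)$.
Complementarity problems and variational inequalities lead to
nonsmooth systems, for which the Jacobian needs a substitute. Pang
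\cite{pang} used directional derivatives, while Kummer \cite{kummer}
and Qi and Sun \cite{qs} used generalized Jacobians. For mappings that
are only continuous, Hoheisel, Kanzow, Mordukhovich, and Phan
\cite{hkmp} studied the subproblem
\begin{equation}\label{sub}
-H(x^k)\in DH(x^k)(d^k),
\end{equation}
where $DH$ is the graphical derivative. Their main result
\cite[Theorem~3.3]{hkmp} gives solvability of \eqref{sub} and local
superlinear convergence. Its companion \cite[Theorem~3.4]{hkmp} is of
the Kantorovich type. Our numbering of, and comments on, these results
refer to the arXiv version of September 2010.

Deducing superlinear convergence from an injectivity condition and an
approximation condition is a scheme due to Kummer; see
\cite[Chapter~10]{kk} and the survey \cite{kk18}. Related methods with
graphical derivatives appear in \cite{ds,ms}. The semismooth$^*$
method of \cite{go} solves different subproblems under different
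hypotheses.

The purpose of this note is to prove the two theorems of \cite{hkmp}
as directly as possible. For the main theorem we solve the
\emph{difference-quotient} version of \eqref{sub} exactly and take a
cluster point. No perturbed right-hand sides, derivatives of $H^{-1}$,
or formula for the solution set of \eqref{sub} appear. A single
inequality then gives invariance of a ball, convergence, and the rate,
in place of two inductions. The gain here is one of economy only: the
compactness idea and the test direction $\ox-x$ are those of
\cite{hkmp}, and we do not claim a new mechanism for this theorem.

For the Kantorovich-type theorem the argument changes more. One
inclusion between balls replaces three summations and a passage to the
limit in \eqref{sub}, and the hypothesis that served for this passage
disappears. We also prove a bound on all Newton directions, which
\cite{hkmp} uses although the argument given there yields it only for
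a suitably chosen direction.

Section~2 contains the definitions and Section~3 the convergence
proofs. Section~4 examines the assumptions of the main theorem and
shows that, when the subproblems are uniquely solvable, the two steps
of its proof merge into one. Section~5 closes with some remarks.
Throughout, $H$ is continuous, norms are Euclidean, and $B_r(x)$ is the
closed ball with center $x$ and radius $r\ge0$.

\section{Notions of Variational Analysis}

For $x,z\in\R^n$ and $t>0$ put
\[
\Delta_tH(x)(z):=\frac{H(x+tz)-H(x)}{t}.
\]
The \emph{graphical derivative} $DH(x)(z)$ is the set of all limits of
$\Delta_{t_j}H(x)(z_j)$ with $t_j\downarrow0$ and $z_j\to z$. This is
the usual definition by the contingent cone to the graph, written out.
The limits obtained with $z_j\equiv z$ form the \emph{restrictive
graphical derivative} $\tD H(x)(z)$ of \cite{hkmp}. At a point of
Fr\'echet differentiability both sets equal $\{H'(x)z\}$.

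The mapping $H$ is \emph{metrically regular} around $\ox$ with modulus
$\mu>0$ if there are open sets $U\ni\ox$ and $V\ni H(\ox)$ with
\begin{equation}\label{mr}
\dist\big(u;H^{-1}(v)\big)\le\mu\|v-H(u)\|
\quad\text{for all }u\in U,\ v\in V.
\end{equation}
Since $H$ is continuous, this distance is attained. For the same
reason $U\cap H^{-1}(V)$ is open, so $H$ is metrically regular with
modulus $\mu$ around all points near $\ox$.

\section{Analysis of the Newton Algorithm}

\subsection{Statement and Solvability of the Algorithm}

Denote the set of \emph{Newton directions} at $x$ by
\[
S(x):=\big\{d\in\R^n\;\big|\;-H(x)\in DH(x)(d)\big\}.
\]

\begin{Algorithm}\label{alg}
{\bf (Newton's method with graphical derivatives).}
Given $x^0\in\R^n$, for $k=0,1,\ldots$ pick any $d^k\in S(x^k)$ and put
$x^{k+1}:=x^k+d^k$.
\end{Algorithm}

We omit a stopping test, which would only truncate the sequence.

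\begin{Proposition}\label{solv} {\bf (solvability).}
If $H$ is metrically regular around $x$ with modulus $\mu$, then for
every $y\in\R^n$ there is $d$ with $y\in DH(x)(d)$ and
$\|d\|\le\mu\|y\|$. In particular, $S(x)\ne\emptyset$.
\end{Proposition}

\begin{proof}
For small $t>0$, estimate \eqref{mr} with $u=x$ and $v=H(x)+ty$ gives a
point $x+td_t\in H^{-1}(v)$ with $\|d_t\|\le\mu\|y\|$. Thus
$\Delta_tH(x)(d_t)=y$, and any cluster point $d$ of $d_t$ as
$t\downarrow0$ has the required properties.
\end{proof}

\subsection{Local Convergence}

Let $H(\ox)=0$. The two assumptions of \cite{hkmp} require the
following for some $C>0$, all $x$ near $\ox$, and all $z$ near $0$.
\begin{itemize}
\item[\bf(H1)] For each $d\in S(x)$, some $w\in\tD H(x)(z)$ satisfies
\[
C\|d-z\|\le\|w+H(x)\|+o(\|x-\ox\|).
\]
\item[\bf(H2)] Each $w\in\tD H(x)(\ox-x)$ satisfies
$\|w+H(x)\|=o(\|x-\ox\|)$.
\end{itemize}
As in \cite{hkmp}, the remainders are understood uniformly in the other
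variables. In other words, both are at most
$\omega(\|x-\ox\|)\|x-\ox\|$ for a nondecreasing function $\omega\ge0$
with $\omega(s)\to0$ as $s\downarrow0$. The main theorem
\cite[Theorem~3.3]{hkmp} reads as follows.

\begin{Theorem}\label{local} {\bf (local superlinear convergence).}
Let $H$ be metrically regular around a solution $\ox$ of \eqref{eq},
and let {\rm(H1)} and {\rm(H2)} hold. Then there is $\varepsilon>0$
such that, from every $x^0\in B_\varepsilon(\ox)$,
Algorithm~{\rm\ref{alg}} is well defined and each sequence it generates
converges superlinearly to $\ox$.
\end{Theorem}

\begin{proof}
Take $\varepsilon>0$ so small that $\omega(\varepsilon)\le C/4$ and
that metric regularity around $x$, (H1), and (H2) hold for
$x\in B_\varepsilon(\ox)$ and $\|z\|\le\varepsilon$. For such $x$ we
have $S(x)\neq\emptyset$ by Proposition~\ref{solv}. Given any
$d\in S(x)$, apply (H1) with $z=\ox-x$ and bound the resulting term
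$\|w+H(x)\|$ by (H2):
\begin{equation}\label{step}
\|x+d-\ox\|\le\tfrac2C\,\omega(\|x-\ox\|)\,\|x-\ox\|.
\end{equation}
The factor $\frac2C\,\omega(\|x-\ox\|)$ is at most $\frac12$, so the
iterates stay in $B_\varepsilon(\ox)$ and converge to $\ox$. The factor
therefore tends to $0$ along the iterates, which is superlinear
convergence.
\end{proof}

The proof of the main theorem is now complete; it depends on nothing
below.

\subsection{Global Convergence}

Fix $x^0$ and $r>0$, put $\Omega:=B_r(x^0)$, and assume the following.
\begin{itemize}
\item[\bf(G1)] $H$ is metrically regular with modulus $\mu$ around each
point of $\Omega$.
\item[\bf(G2)] For some $\alpha>0$ with $q:=\alpha\mu<1$ we have
$\mu\|H(x^0)\|\le(1-q)r$ and
\begin{equation}\label{approx}
\|H(y)-H(x)-v\|\le\alpha\|y-x\|
\quad\text{for }x,y\in\Omega,\ v\in DH(x)(y-x).
\end{equation}
\end{itemize}
These are hypotheses (a) and (c) of \cite[Theorem~3.4]{hkmp}. There
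\eqref{approx} is printed with $H(x)-H(y)-v$. That form fails even for
the identity mapping, and the proof in \cite{hkmp} uses the form above.
Hypothesis (b) of that theorem, a uniform bound on $DH(x)(z)$ for small
$z$, is not needed here.

By Proposition~\ref{solv}, \emph{some} Newton direction satisfies
$\|d\|\le\mu\|H(x)\|$. Since \eqref{mr} controls only nearest
preimages, the same bound for \emph{every} direction requires an
argument. We use Stepanov's theorem \cite[3.1.9]{federer}: a mapping
$H\colon\R^n\to\R^n$ is differentiable at almost every point $x$ at
which
\begin{equation}\label{calm}
\limsup_{u\to x}\frac{\|H(u)-H(x)\|}{\|u-x\|}<\infty.
\end{equation}
The next lemma is in the spirit of Fusek \cite{fusek}, who proved that
metrically regular, Lipschitzian, directionally differentiable mappings
of $\R^n$ into itself have locally finite preimages.

\begin{Lemma}\label{bound} {\bf (length of Newton directions).}
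Under {\rm(G1)} and {\rm(G2)}, $H$ is one-to-one on $\Omega$, and
$\|d\|\le\mu\|H(x)\|$ for all $x\in\operatorname{int}\Omega$ and
$d\in S(x)$.
\end{Lemma}

\begin{proof}
Taking $y=x$ in \eqref{approx} gives $DH(x)(0)=\{0\}$ for $x\in\Omega$.
This implies \eqref{calm}. Indeed, if the quotient tended to infinity
along $u_j\to x$, then $t_j:=\|H(u_j)-H(x)\|\to0$ and
$z_j:=(u_j-x)/t_j\to0$, and the unit vectors $\Delta_{t_j}H(x)(z_j)$
would have a cluster point in $DH(x)(0)$.

Hence $H$ is differentiable at a dense set of points $p\in\Omega$. By
Proposition~\ref{solv}, the square matrix $H'(p)$ is surjective, hence
invertible, with $\|H'(p)^{-1}\|\le\mu$. Now \eqref{approx} yields
\[
\|H(y)-H(p)\|\ge(1/\mu-\alpha)\|y-p\|\quad\text{for all }y\in\Omega.
\]
By continuity this holds for all $p\in\Omega$, so $H$ is one-to-one on
$\Omega$.

Consequently, if $x\in\operatorname{int}\Omega$ and $u$ is close to
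$x$, then $x$ is the point of $H^{-1}(H(x))$ nearest to $u$, and
\eqref{mr} gives $\|u-x\|\le\mu\|H(u)-H(x)\|$. For $d\in S(x)$ choose
$t_j\downarrow0$ and $d_j\to d$ with $\Delta_{t_j}H(x)(d_j)\to-H(x)$.
Put $u=x+t_jd_j$, divide by $t_j$, and pass to the limit.
\end{proof}

\begin{Theorem}\label{global} {\bf (convergence of the Kantorovich type).}
Under {\rm(G1)} and {\rm(G2)}, Algorithm~{\rm\ref{alg}} is well defined
from $x^0$. Each sequence it generates stays in $\Omega$ and converges
to a solution $\ox$ of \eqref{eq}, which is the only solution in
$\Omega$, and
\begin{equation}\label{err}
\|x^k-\ox\|\le\frac{q}{1-q}\,\|x^k-x^{k-1}\|\quad\text{for all }k\ge1.
\end{equation}
\end{Theorem}

\begin{proof}
Put $\rho_k:=\mu\|H(x^k)\|/(1-q)$ and $\Omega_k:=B_{\rho_k}(x^k)$.
Suppose that $x^k\in\operatorname{int}\Omega$ and
$\Omega_k\subset\Omega$, as is true for $k=0$. Then $d^k$ exists by
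Proposition~\ref{solv}, and $\|d^k\|\le(1-q)\rho_k$ by
Lemma~\ref{bound}. So $x^{k+1}$ either equals $x^k$ or is interior to
$\Omega_k$; in both cases it is interior to $\Omega$. Estimate
\eqref{approx} with $v=-H(x^k)$ reads
$\|H(x^{k+1})\|\le\alpha\|d^k\|$, whence
\begin{equation}\label{rho}
\rho_{k+1}\le\frac{q}{1-q}\,\|d^k\|\le q\rho_k.
\end{equation}
Thus $\|d^k\|+\rho_{k+1}\le\rho_k$, that is,
$\Omega_{k+1}\subset\Omega_k$, and the induction continues.

These nested balls shrink to a point $\ox$, and
$\|x^k-\ox\|\le\rho_k\to0$. The definition of $\rho_k$ gives
$H(\ox)=0$, and \eqref{rho} gives \eqref{err}. Uniqueness follows from
Lemma~\ref{bound}.
\end{proof}

Nested balls are a classical device in the theory of Kantorovich
majorants; cf.\ \cite{or}. An error bound of the form
$\|x^k-\ox\|\le\rho_k$ is obtained by summation in
\cite[Lemma~3.1]{roubal} for the semismooth$^*$ method. If the
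algorithm is restricted to directions with
$\|d^k\|\le\mu\|H(x^k)\|$, then convergence and \eqref{err} follow
without Lemma~\ref{bound}, and so without Stepanov's theorem.

\section{Discussion of the Assumptions}

The proof of Theorem~\ref{local} has two steps: metric regularity gives
a direction, and (H1) and (H2) estimate it. In general the hypotheses
of one step cannot do the work of the other.

\begin{Example} {\bf (metric regularity and (H2) cannot be dropped).}
\rm
(a) Let $H(x):=(\|x\|,\|x\|^2)$ on $\R^2$ and $\ox=0$. For $x\ne0$ the
range of $H'(x)$ is spanned by $(1,2\|x\|)$, so $S(x)=\emptyset$. Yet
(H2) holds, since $H(x)-H'(x)x=(0,-\|x\|^2)$. Condition (H1) is vacuous
for $x\ne0$. It holds at $x=0$ with $C=1$, because $S(0)=\{0\}$ and
$\tD H(0)(z)=\{(\|z\|,0)\}$.

(b) Choose a $C^1$ function $H$ on $[1,2]$ with $H'\ge c>0$, $H(1)=1$,
$H(2)=2$, and $H'(1)=H'(2)=2$. Extend it to an odd function on $\R$ with
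$H(2x)=2H(x)$. This is a bi-Lipschitz bijection, hence metrically
regular. Condition (H1) holds at $\ox=0$ with $C=c$. Indeed, for
$x\ne0$ we have $|w+H(x)|=H'(x)|z-d|$, while for $x=0$ we have $d=0$
and $|w|\ge c|z|$ on the nonempty set $\tD H(0)(z)$. However, the Newton
step takes $2^{-k}$ to $2^{-k-1}$, so convergence from these points is
only linear.
\end{Example}

The two steps do merge if only one good direction is sought. It
suffices to apply \eqref{mr} on the segment from $x$ to $\ox$ rather
than at $x$ itself. This is an instance of the familiar passage of
metric regularity to graphical derivatives; cf.\ \cite[Chapter~4]{dr}.
The result is the inequality of (H1), without remainder and with the
roles of $d$ and $w$ exchanged.

\begin{Proposition}\label{anchor}
{\bf (solvability together with an estimate).}
Let $H$ be metrically regular around $x$ with modulus $\mu$. For every
$z\in\R^n$ and $w\in\tD H(x)(z)$ there is $d\in S(x)$ with
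$\|d-z\|\le\mu\|w+H(x)\|$.
\end{Proposition}

\begin{proof}
Let $w_j:=\Delta_{t_j}H(x)(z)\to w$ with $t_j\downarrow0$. For large
$j$, estimate \eqref{mr} with $u=x+t_jz$ and $v=(1-t_j)H(x)$ gives
$d_j$ such that
\[
\Delta_{t_j}H(x)(d_j)=-H(x)\quad\text{and}\quad
\|d_j-z\|\le\mu\|w_j+H(x)\|.
\]
Take a cluster point of $\{d_j\}$.
\end{proof}

\begin{Corollary}\label{cor} {\bf (convergence without (H1)).}
Let $H$ be metrically regular around a solution $\ox$, let {\rm(H2)}
hold, and let $\tD H(x)(\ox-x)\ne\emptyset$ for $x$ near $\ox$. Then
from every $x^0$ near $\ox$ some sequence generated by
Algorithm~{\rm\ref{alg}} converges superlinearly to $\ox$. If $S(x)$
has at most one element for $x$ near $\ox$, this is the only sequence
generated.
\end{Corollary}

\begin{proof}
Proposition~\ref{anchor} with $z=\ox-x$ and (H2) give $d\in S(x)$
satisfying \eqref{step} with $\mu$ in place of $2/C$. Iterate in a small
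ball $B_\varepsilon(\ox)$ with $\mu\,\omega(\varepsilon)\le\frac12$.
\end{proof}

The nonemptiness assumption holds if $H$ is locally Lipschitzian or
directionally differentiable near $\ox$. It also holds under the
hypotheses of Theorem~\ref{local}, by Proposition~\ref{solv} and (H1).
For generalized equations with a smooth single-valued part, the
existence of a convergent Newton sequence under metric regularity is
well known; see \cite[Chapter~6]{dr}.

\section{Concluding Remarks}

The proof of Theorem~\ref{local} uses less than is assumed. Condition
(H1) is invoked only for $z=\ox-x$. Estimate \eqref{mr} is invoked only
with $u$ equal to the current iterate, so semiregularity in the sense
of \cite{cfk} at each point near $\ox$ would suffice, with no uniform
modulus. Finally, \eqref{step} carries the remainders in (H1) and (H2)
over to the rate: if $\omega(s)=O(s^p)$ with $p>0$, then every Newton
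sequence starting near $\ox$ converges with order at least $1+p$.

\end{document}
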